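\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\cc}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ld}{\mathrm{load}}
\newcommand{\link}{\mathrm{link}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Risk--Communication Tradeoff of\\ Heterogeneous Federated Learning on Every Graph}
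\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In heterogeneous federated learning on a graph, devices fall into unknown clusters, each with its own $p$-dimensional parameter, and talk only to their neighbors. We determine the smallest risk attainable in $T$ rounds of communication, for every graph, every clustering and every assignment of bandwidths to the edges. With $N$ devices, $n$ samples per device and noise level $\sigma$, it is $\sigma^2pK_T/(nN)$. The pooling number $K_T$ is the least average number of teams into which the clusters can be divided, when each team needs a tree of depth at most $T$ and the trees share the bandwidth. For Gaussian means the formula is exact up to a factor $1\pm\eps$ in the risk and a polylogarithmic factor in $T$. The lower bound covers regular parametric models and all interactive protocols, including those that know the clusters and use network coding. The upper bound covers smooth, strongly convex $M$-estimation with separated clusters. It is attained by a single decentralized, polynomial-time protocol that knows the graph but not the clusters. Thus the graph need not resemble the clustering. On an expander the oracle rate is reached in polylogarithmically many rounds of model-sized messages even if every edge joins different clusters, and deleting such edges can make learning polynomially slower.
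\end{abstract}

\section{Introduction}

Phones, vehicles and sensors collect data that cannot be moved to one place, and they often reach one another only through a network of direct links. Such devices are rarely alike. A common model divides them into clusters, each with its own parameter \citep{ghosh2020,duan2023}. The natural target is then the \emph{oracle rate}, the error that would result if the samples of each cluster were pooled.

When every device is linked to a central machine, the number of bits needed for a given risk is well understood \citep{zhang2013,braverman2016}. On general graphs, sharp results mostly concern one model shared by all devices \citep{scaman2017,tyurin2024,tyurin2026}. Several models bring two new difficulties. The clusters compete for the same links, and no device knows where the other members of its cluster are.

\citet{wang2022} studied the case in which one given graph $G=(V,E)$ both carries the messages and suggests which devices are alike. Let $E_0$ be the set of pairs of devices in the same cluster, and let $K(E')$ be the number of connected components of $(V,E')$. Their fused Lasso estimator has risk of order
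\[
\frac{\sigma^2p}{nN}\,\{K(E)+|E\setminus E_0|\},
\]
up to logarithmic and graph-dependent factors. When the clusters are separated, they remove the false edges $E\setminus E_0$ by testing, which reduces the term in braces to $K(E\cap E_0)$. The oracle rate is therefore guaranteed when the graph is faithful to the clustering. This leaves two questions. Is faithfulness needed? And how much communication does the oracle rate, or any other rate, require on a given graph?

In this work we answer both. Suppose that edge $e$ carries $B_e$ bits per round, and let $\mathfrak R(T)$ be the minimax risk of protocols with $T$ rounds. We define a combinatorial quantity $K_T$, the \emph{pooling number}, from the graph, the bandwidths and the clustering. For Gaussian means we prove
\begin{equation}\label{eq:main}
\mathfrak R(T)\ge(1-\eps)\frac{\sigma^2p\,K_{\Lambda T}}{nN},
\qquad
\mathfrak R(\Lambda T)\le(1+\eps)\frac{\sigma^2p\,K_T}{nN},
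\end{equation}
where $\Lambda$ is a polynomial in $1/\eps$ and in the logarithm of the problem size. The bounds hold for each instance separately, with no assumption on degrees, connectivity, spectral gap or cluster sizes. They describe the whole passage from local estimation, where $K_T=N$, to the oracle rate, where $K_T$ is the number of clusters. For more general models the two bounds differ by a constant that depends only on the model.

The lower bound says that no form of compression, interaction or coding does much better than averaging along trees. To prove it, we bound the information that enters a family of shrinking regions and share that information among the clusters present in each region. A duality argument then turns any protocol with small risk into a packing of trees.

The upper bound says that not knowing the clusters costs only a polylogarithmic factor in time, provided that they are separated. This is less obvious than it may seem. The best packing depends on the whole clustering, and learning the whole clustering can take polynomially longer than the time available. Our protocol never learns it. Devices send tokens along routes fixed in advance, tokens from the same cluster merge when they meet, and an overloaded edge stops \emph{all} the tokens offered to it. We show that almost every stopped token can be charged to a different team of the optimal packing, or to a loss that later phases repair.

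\subsection{Related Work}

The network Lasso and its variants \citep{hallac2015,sarcheshmehpour2023,wang2022} treat an edge between clusters as a source of bias. Here such an edge is a relay. Our lower bound applies to any implementation of these methods with finite-precision messages.

For a single objective, \citet{tyurin2024} give nearly optimal times for stochastic optimization with arbitrary link delays, and \citet{tyurin2026} treats bandwidth constraints through minimum cuts. \citet{xu2017} prove cut-set and diameter-dependent lower bounds for computing one function over a noisy network.

The closest work is in distributed computing. \citet{hwz2020} show that coding improves the completion time of multiple unicasts by at most a polylogarithmic factor. \citet{hwz2021} determine, up to such factors, the time needed on a known graph to aggregate exactly over disjoint connected parts, for the worst choice of parts. They build on the shortcuts of \citet{gh2016} and the hop-constrained oblivious routing of \citet{ghz2021}. These results concern the time to finish a prescribed task. In our problem the clusters may be disconnected, the deadline is usually too short to finish, and the protocol must decide which pooling to give up. We need the value of the best partial solution, against protocols whose outputs are only approximate.

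We borrow several tools. Shrinking regions are the moving cuts of \citet{hwz2020}, which go back to \citet{dassarma2012}. Our routes combine the decompositions of \citet{bartal1996} and \citet{mpx2013} with the reweighting of \citet{racke2008}, in the manner of \citet{ghz2021}. We also use random delays \citep{lmr1994}, the merging of hashed requests \citep{ranade1991}, locality-sensitive hashing \citep{datar2004}, and the entropic Cram\'er--Rao inequality of \citet{efroimovich1979}. To our knowledge, the characterization \eqref{eq:main} and the analysis of the stopping rule are new.

\subsection{Organization of This Paper}

Section~\ref{sec:pre} gives the model and the conditions. Section~\ref{sec:method} defines the pooling number and states the main theorems. Section~\ref{sec:alg} describes the protocol, and Section~\ref{sec:disc} discusses its limits. All proofs are in the Supplementary Material that follows the references.

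\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The graph $G=(V,E)$ is undirected, with $N=|V|\ge2$ and $E\ne\emptyset$. We write $\mathrm{dist}(u,v)$ for the number of edges on a shortest path, and $\partial W$ for the set of edges with exactly one endpoint in $W\subset V$. The depth of a rooted tree is the largest number of edges between the root and a node. Let $[p]=\{1,\dots,p\}$. Parameters are collected in a matrix $\Theta=(\theta_u:u\in V)\in\RR^{N\times p}$. Logarithms are natural. The symbols $C,C_0,C_1,\dots$ and the constants in $O(\cdot)$ are universal.

\subsection{Problem Setup and Communication Model}

The devices are partitioned into clusters $\cc_1,\dots,\cc_K$, and $\cc(u)$ is the cluster of $u$. The partition need not be related to $G$. Device $u$ has a parameter $\theta_u^*\in\Xi=[-r_0,r_0]^p$ that depends only on its cluster. It holds $n$ i.i.d.\ samples $z^{(u)}_1,\dots,z^{(u)}_n$, independent of the samples on other devices.

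\begin{definition}[Protocol]\label{def:protocol}
Each edge $e$ has an integer bandwidth $B_e\ge1$. In each round of a protocol, every device sends a string of $B_e$ bits over each incident edge $e$. The string may be any function of the device's data, the strings it received earlier, and a random string shared by all devices. After the last round, device $u$ outputs an estimate $\widehat\theta_u$. The risk is $N^{-1}\EE\|\widehat\Theta-\Theta^*\|_F^2$.
\end{definition}

The graph and the bandwidths are known to all devices. The lower bound needs only the following condition.

\begin{condition}[Regular models]\label{con:reg}
The samples of device $u$ have a density $f_u(z;\theta)$ at $\theta=\theta_u^*$. This density is positive and continuously differentiable in $\theta\in\Xi$. For every $\theta\in\Xi$, the score has mean zero and $\EE_\theta\|\nabla_\theta\log f_u(z;\theta)\|_2^2\le p/\sigma^2$.
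\end{condition}

For the upper bound, device $u$ has a loss $m_u$, which may differ between devices, and we set $\widehat M_u(\theta)=n^{-1}\sum_{l=1}^n m_u(z_l^{(u)};\theta)$. Fix $\eps,\delta\in(0,1/2]$ and $\kappa\ge1$, and put
\[
L=\log\frac{Np\kappa}{\eps\delta},\qquad \gamma=\frac{\eps}{12}.
\]

\begin{condition}[Curvature and noise]\label{con:curv}
With probability at least $1-\delta$, we have $I_p\preceq\nabla^2\widehat M_u(\theta)\preceq\kappa I_p$ for all $u\in V$ and $\theta\in\Xi$. The gradient $\nabla m_u(z_1^{(u)};\theta_u^*)$ has mean zero and covariance at most $\sigma^2I_p$, where $\sigma^2\le nr_0^2$.
\end{condition}

\begin{condition}[Pilot estimates and separation]\label{con:sep}
Each device has a pilot estimate $\widetilde\theta_u$, and these are independent of the samples. For a known $r>0$, we have $\max_u\|\widetilde\theta_u-\theta_u^*\|_2\le r$ with probability at least $1-\delta$. The parameters of different clusters are at distance at least $C_1rL^{3/2}$, for a sufficiently large $C_1$.
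\end{condition}

The lower bound $I_p$ in Condition~\ref{con:curv} only fixes the scale of the loss. For samples from $N_p(\theta_u^*,\sigma^2I_p)$ and the loss $\|z-\theta\|_2^2/2$, Conditions~\ref{con:reg} and~\ref{con:curv} hold with the same $\sigma$ and with $\kappa=1$. In other models the two values of $\sigma$ may differ.

A pilot estimate is typically a local estimate from a held-out part of the data, so that $r^2$ is of order $\sigma^2(p+L)/n$. Condition~\ref{con:sep} then has the order of the minimum signal condition for edge selection in \citet{wang2022}, up to logarithmic factors. We impose it on all pairs of clusters, whereas they need it only for adjacent ones.

\section{Methodology}\label{sec:method}

The simplest way to pool data is to average over a tree. We measure how much pooling of this kind a network can support.

\begin{definition}[Pooling number]\label{def:pool}
A \emph{plan of depth $T$} is a partition of $V$ into \emph{teams}, each contained in one cluster, together with a rooted tree in $G$ for each team. The tree must contain the team and have depth at most $T$, and it may pass through any other devices. Let $\ld(e)$ be the number of these trees that contain $e$. The \emph{pooling number} is
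\[
K_T=\min\bigl\{\EE(\text{number of teams})\;:\;p\,\EE\,\ld(e)\le TB_e\ \text{ for all }e\in E\bigr\},
\]
where the minimum is over probability distributions on plans of depth $T$.
\end{definition}

This is a finite linear program, and the plan whose teams are single devices is feasible. A distribution appears because different coordinates of the parameter may use different plans. The constraint charges one bit for each coordinate and each tree, and $TB_e$ is the number of bits that $e$ carries in $T$ rounds.

The number of teams matters for the following reason. If a team of $m$ devices averages one coordinate of their sample means, each member has variance $\sigma^2/(nm)$. The team contributes $\sigma^2/n$ to the total squared error, whatever its size.

\begin{proposition}\label{prop:basic}
The pooling number lies between $K$ and $N$. It does not increase when $T$ grows, bandwidths grow, or edges are added. Moreover:
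\begin{itemize}
\item[(i)] $K_T\le K(E\cap E_0)$ if every component of $(V,E\cap E_0)$ has radius at most $T$ and $T\min_eB_e\ge p$.
\item[(ii)] $K_T\ge\sum_{u\in V}|\{v\in\cc(u):\mathrm{dist}(u,v)\le2T\}|^{-1}$.
\item[(iii)] For $E'\subset E$, let $k(E')$ be the number of nonempty intersections of a cluster with a component of $(V,E\setminus E')$. Then $K_T\ge k(E')-(T/p)\sum_{e\in E'}B_e$.
\end{itemize}
\end{proposition}

The following examples are verified in Section~\ref{sec:examples}.

\begin{example}[False edges as shortcuts]\label{ex:hub}
Let $K-1$ clusters be disjoint paths with $m$ devices each, and let the last cluster be one device adjacent to all others. Take $B_e=p$. Then $K_1=K$. After the false edges are deleted, $K_T\ge(K-1)m/(4T+1)$.
\end{example}

\begin{example}[Expanders]\label{ex:exp}
Let $G$ be regular, with the spectral gap of its random walk bounded below by a constant, and take $B_e=p$. For \emph{every} clustering, $K_T=K$ at some $T$ of order $\log^2N$. This includes clusterings in which every edge is false, so that $K(E\cap E_0)=N$.
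\end{example}

\begin{example}[Interleaved clusters on a grid]\label{ex:grid}
Let $G$ be a square grid whose side is a multiple of $k\ge2$. Put two devices in the same cluster when their positions agree modulo $k$, so that $K=k^2$. Take $B_e=B\le p$. Then
\[
K_T\ge \frac N2\quad\text{for }T\le\frac{kp}{4B},\qquad
K_T\asymp K\max\Bigl(1,\frac N{T^2}\Bigr)\quad\text{for }T\ge\frac{kp}{B}.
\]
Congestion prevents any substantial gain until time of order $p\sqrt K/B$. After that time, only distance matters.
\end{example}

\subsection{A Lower Bound for All Protocols}

Fix any $\Theta^0$ that is constant on clusters. Let $\mathcal N$ be the set of matrices that are constant on clusters and differ from $\Theta^0$ by at most $11\sigma/\sqrt{\eps n}$ in each entry. We assume that $\mathcal N\subset\Xi^V$.

\begin{theorem}\label{thm:lower}
Let $\Lambda_1=\lceil C\eps^{-3}\log^3(N/\eps)\rceil$. Under Condition~\ref{con:reg}, for every graph, bandwidths, clustering and $T\ge1$, every protocol with $T$ rounds satisfies
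\[
\sup_{\Theta^*\in\mathcal N}\frac1N\EE\|\widehat\Theta-\Theta^*\|_F^2\ \ge\ (1-\eps)\frac{\sigma^2p\,K_{\Lambda_1T}}{nN}.
\]
The protocol may depend on the clustering and on $\Theta^0$.
\end{theorem}

The bound is local, so it holds however far apart the clusters are. In Example~\ref{ex:hub}, it shows that any method confined to the true edges needs $\Omega(m/\log^3N)$ rounds to come within a constant factor of the oracle rate.

\subsection{Statistical Guarantees without Knowledge of the Clusters}

\begin{theorem}\label{thm:upper}
Let $\Lambda_2=\lceil C\kappa\eps^{-1}L^8\rceil$. For every graph, bandwidths and $T\ge1$, the protocol of Section~\ref{sec:alg} uses at most $\Lambda_2T$ rounds. For every clustering, under Conditions~\ref{con:curv} and~\ref{con:sep}, it satisfies
\[
\frac1N\EE\|\widehat\Theta-\Theta^*\|_F^2\ \le\ (1+\eps)\frac{\sigma^2p\,K_T}{nN}+18\,\delta\,pr_0^2 .
\]
The protocol does not depend on the clustering or on $K$. Each device evaluates $O(\kappa L)$ gradients of its own $\widehat M_u$. All other computation takes expected time polynomial in $N,p,\kappa,1/\eps$ and $1/\delta$.
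\end{theorem}

Running the protocol for $T=1,2,4,\dots$ removes the need to fix a deadline, at the cost of a constant factor in time. For Gaussian means the two theorems meet.

\begin{corollary}\label{cor:gauss}
Let each device hold $n\ge1/\eps$ samples from $N_p(\theta_u^*,\sigma^2I_p)$ and nothing else, where $\eps\le1/8$. Put $\kappa=1$ and $\delta=\eps\sigma^2/(18nNr_0^2)$. Suppose that the rows of $\Theta^0$ belonging to different clusters are at distance at least
\[
C\sigma L^{3/2}\sqrt{(p+L)/(\eps n)} .
\]
Let $\mathfrak R(T)$ be the minimax risk over $\mathcal N$ of protocols with $T$ rounds that know the clustering and $\Theta^0$. There is a protocol that knows neither, uses $O(\eps^{-4}L^{11}T)$ rounds, and has risk at most $(1+7\eps)\mathfrak R(T)$ throughout $\mathcal N$.
\end{corollary}

\section{Decentralized Team Formation}\label{sec:alg}

The protocol prepares routes from the graph alone, forms teams using the pilot estimates, and then solves an $M$-estimation problem with the members of each team tied together. A plan has loads and depths at most $N$. Replacing $T$ and each $B_e$ by their minima with $Np$ therefore leaves $K_T$ unchanged, and we assume from now on that $T,B_e\le Np$.

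\subsection{Routes That Do Not Depend on the Clusters}

\begin{definition}[Hierarchy]\label{def:hier}
A \emph{hierarchy} consists of rooted spanning forests $F_0,F_1,\dots,F_J$ of $G$ and a set $X\subset E$ of \emph{exempt} edges. The node sets of the trees of $F_j$ are its \emph{cells}. We require that the cells of $F_0$ are single devices, that each cell of $F_{j-1}$ lies in a cell of $F_j$, and that every edge between different cells of $F_J$ is exempt.

For a cell $W$ of $F_{j-1}$, let $\link_j(W)$ be the path in $F_j$ from the root of $W$ to the root of the cell of $F_j$ containing $W$. For $e,f\in E$, put
\[
A(e,f)=\ind\{f\notin X\}\sum_{j=1}^J\bigl|\{\text{cells }W\text{ of }F_{j-1}: f\in\partial W,\ e\in\link_j(W)\}\bigr| .
\]
\end{definition}

Thus $A(e,f)$ counts the uses of $e$ when the endpoints of a non-exempt edge $f$ climb from root to root until they meet.

\begin{proposition}\label{prop:hier}
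From $G$, $(B_e)$ and $T$ one can compute, in expected polynomial time, a list of hierarchies with $J=O(L)$ and with all trees of depth at most $H=O(L^2T)$, such that a uniformly random member satisfies
\begin{equation}\label{eq:hier}
\PP(e\in X)\le\frac1{8T},\qquad \sum_{f\in E}B_f\,\EE A(e,f)\le C_0L^2B_e\qquad\text{for all }e\in E.
\end{equation}
\end{proposition}

\subsection{Forming the Teams}

We form teams separately for each coordinate. A team of the protocol is thus a subset of $V\times\{i\}$ for some $i\in[p]$, and one of its devices acts as its \emph{representative}. Teams merge over a sequence of phases.

Let $q=\lceil C_2L\rceil$ and $b=8qr\sqrt{2\log N}$. In each phase, the shared random string supplies fresh independent vectors $g_1,\dots,g_q\sim N_p(0,I_p)$, uniform variables $U_1,\dots,U_q$ on $[0,1]$, and a hash function $\chi$ with $q$-bit values under which two distinct arguments collide with probability at most $2^{1-q}$. The \emph{label} of the pair $(u,i)$ is
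\begin{equation}\label{eq:label}
\Bigl(\chi\bigl(\lfloor g_1^\top\widetilde\theta_u/b+U_1\rfloor,\dots,\lfloor g_q^\top\widetilde\theta_u/b+U_q\rfloor\bigr),\ i\Bigr).
\end{equation}
The shared string also assigns to each possible label $a$, independently, a uniformly random hierarchy $(F_j^a)$ from the list and a uniformly random delay $\xi_a\in\{1,\dots,T\}$. None of this requires communication. Put $\Gamma=6C_0L^2/\gamma$, where $C_0$ is taken sufficiently large.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The pilot estimates and the list of hierarchies.}
Start with the $Np$ teams $\{(u,i)\}$\;
\For{each of $\lceil2\log(N/\gamma)\rceil$ phases}{
Each team places a live token at its representative $u$, carrying the label of $(u,i)$, where $i$ is the coordinate of the team\;
\For{stage $j=1,\dots,J$}{
\For{slot $s=1,\dots,H+T$}{
For each label $a$, a device at depth $d\ge1$ in $F_j^a$ with $s=\xi_a+H-d$ merges its live tokens of label $a$, if any, and offers the result to the edge leading to its parent\;
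If more than $\Gamma B_e$ tokens are offered to an edge $e$ in one direction, all of them are stopped for the rest of the phase. Otherwise all of them are sent\;
}
For each label $a$, every root of $F_j^a$ merges its live tokens of label $a$\;
}
Each token, stopped or live, defines a new team: the union of the teams merged into it\;
Run the slots in reverse order to return each token to one of the representatives it came from. That device represents the new team\;
}
\Output{The teams.}
\caption{Team formation}\label{alg:teams}
\end{algorithm}

A token has $O(L)$ bits, so a slot takes $O(\Gamma L)$ rounds. There are $O(L)$ phases, each with $2J(H+T)=O(L^3T)$ slots. Algorithm~\ref{alg:teams} therefore takes $O(\eps^{-1}L^7T)$ rounds.

\begin{proposition}\label{prop:teams}
Assume the separation in Condition~\ref{con:sep}, and fix pilot estimates with $\max_u\|\widetilde\theta_u-\theta_u^*\|_2\le r$. There is an event $\mathcal G$ of probability at least $1-\delta$, determined by the shared random string, on which each team lies in a single set $\cc_k\times\{i\}$. The final number $D$ of teams satisfies
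\[
\EE(D\ind_{\mathcal G})\le(1+5\gamma)\,pK_T .
\]
\end{proposition}

\subsection{Estimation within the Teams}

Let $\mathcal S\subset\RR^{N\times p}$ be the $D$-dimensional space of matrices that are constant on each team. We compute an approximation to
\begin{equation}\label{eq:est}
\overline\Theta=\argmin_{\Theta\in\mathcal S\cap\Xi^V}\widehat M(\Theta),\qquad \widehat M(\Theta)=\sum_{u\in V}\widehat M_u(\theta_u).
\end{equation}
Start from zero and take $\lceil C\kappa L\rceil$ projected gradient steps of size $1/\kappa$. The gradient step is local. The projection onto $\mathcal S\cap\Xi^V$ averages the entries over each team and clips the result to $[-r_0,r_0]$.

To average, the devices replay the transmissions of Algorithm~\ref{alg:teams}, with each token carrying a partial sum and a count. The final representatives then know the averages, and a replay in reverse order delivers them to the members. Numbers are sent in fixed-point form with $O(L)$ bits. One projection takes $O(\eps^{-1}L^7T)$ rounds, which gives the round count in Theorem~\ref{thm:upper}. The output $\widehat\Theta$ is the last iterate.

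\section{Discussion}\label{sec:disc}

For separated clusters, the statistical value of a network is given by its pooling number. Agreement between the graph and the clustering is one way to make this number small, and good expansion is another. An edge between different clusters should be excluded from averaging but kept for relaying.

The results extend to unreliable links. Suppose that each edge works with probability at least $q_0$ in each round, independently over rounds and of the data, with any dependence between edges. Repeating each message $O(L/q_0)$ times delivers all of them with probability at least $1-\delta$. Theorem~\ref{thm:upper} then holds with this extra factor in time and with $22$ in place of $18$. Theorem~\ref{thm:lower} is unchanged, because a reliable network can simulate the failures. We do not claim that the dependence on $q_0$ is sharp.

There are three limitations. First, the powers of the logarithm are large, and the protocol is meant to establish the limit rather than to be used as written. We do not expect the slack in time to be constant, since coding can beat routing by a polylogarithmic factor for multiple unicasts \citep{hwz2020}. Second, the routes are prepared from the whole graph. Third, Condition~\ref{con:sep} lets devices label themselves without communication. For closer clusters Theorem~\ref{thm:lower} still holds, but we do not know what it costs to discover them.

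\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Supplementary Material}

Section~\ref{sec:proof3} proves the results of Section~\ref{sec:method}. The two propositions on which the protocol rests are proved in Section~\ref{sec:proof4}.

\section{Proofs for Section \ref{sec:method}}\label{sec:proof3}

\subsection{Technical Lemmas}

Both lemmas are known, and we include their short proofs. The first is the decomposition of \citet{mpx2013}.

\begin{lemma}[Random forests of small depth]\label{lem:mpx}
Consider a graph with at most $N$ nodes, positive edge lengths and shortest-path distance $d$. Let $\beta>0$ and $\eta\in(0,1)$. One can sample a rooted spanning forest in polynomial time such that:
\begin{itemize}
\item[(i)] the path from any node to its root has length at most $\beta^{-1}\log(N/\eta)$;
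\item[(ii)] for each node $u$ and $t\ge0$, the ball $\{v:d(u,v)\le t\}$ meets more than one tree with probability at most $2\beta t+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw independent exponential variables $\zeta_w$ of rate $\beta$, and assign each node $v$ to the $w$ that maximizes $\zeta_w-d(v,w)$. Almost surely there are no ties. If $v$ is assigned to $w$, then so is every node on a shortest path from $v$ to $w$, and $d(v,w)\le\zeta_w$. Hence each class is spanned by a shortest-path tree rooted at $w$.

Let $x_w=\zeta_w-d(u,w)$ and $x_{-w}=\max_{w'\ne w}x_{w'}$. By memorylessness,
\[
\PP(x_w>x_{-w}+2t)\ge e^{-2\beta t}\,\PP(x_w>x_{-w}).
\]
Summing over $w$ shows that the largest $x_w$ leads by more than $2t$ with probability at least $1-2\beta t$. In that case the whole ball is assigned to $w$.

Finally, $\max_w\zeta_w>\beta^{-1}\log(N/\eta)$ with probability at most $\eta$. When this happens, return the forest with no edges.
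\end{proof}

The second is the inequality of \citet{efroimovich1979}, with a term for side information. We write $h$ for differential entropy and $I$ for mutual information.

\begin{lemma}[Entropic Cram\'er--Rao bound]\label{lem:efr}
Assume Condition~\ref{con:reg}, and put $a=\pi\sigma/\sqrt{\gamma n}$. Let $\vartheta$ take values in $\Xi$, and let the coordinates of $\vartheta-\theta^0$ be independent with density $a^{-1}\cos^2\{\pi x/(2a)\}$ on $[-a,a]$. Let $Z$ consist of the samples of $m\ge1$ devices with parameter $\vartheta$, together with variables independent of $\vartheta$ and these samples. For any finitely valued $\mathsf M$ and any function $\widehat\theta$ of $(Z,\mathsf M)$,
\[
\EE\|\widehat\theta-\vartheta\|_2^2\ge\frac{\sigma^2p}{nm}\Bigl\{1-\gamma-\frac2pI(\vartheta;\mathsf M\mid Z)\Bigr\}.
\]
\end{lemma}

\begin{proof}
For a density $\mu$ on $\RR^p$, let $\mathcal J(\mu)=\int\|\nabla\log\mu\|_2^2\,\mu$. Stam's isoperimetric inequality states that $h(\mu)\ge(p/2)\log\{2\pi ep/\mathcal J(\mu)\}$; see \citet{dembo1991}.

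The prior has $\mathcal J=p\pi^2/a^2=\gamma np/\sigma^2$. The gradient of the log posterior given $Z$ is the gradient of the log prior plus $nm$ scores, which are independent and centered given $\vartheta$. So the posterior has $\EE\mathcal J\le(\gamma+m)np/\sigma^2$. By Stam's and Jensen's inequalities,
\[
h(\vartheta\mid Z,\mathsf M)=h(\vartheta\mid Z)-I(\vartheta;\mathsf M\mid Z)\ge\frac p2\log\frac{2\pi e\sigma^2}{(1+\gamma)nm}-I(\vartheta;\mathsf M\mid Z).
\]
Since the Gaussian law maximizes entropy for a given second moment,
\[
\EE\|\widehat\theta-\vartheta\|_2^2\ge\frac p{2\pi e}\exp\Bigl\{\frac2p\,h(\vartheta\mid Z,\mathsf M)\Bigr\}.
\]
The claim follows from $e^{-x}/(1+\gamma)\ge1-\gamma-x$ for $x\ge0$.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Draw the cluster parameters $\vartheta_1,\dots,\vartheta_K$ independently from the prior of Lemma~\ref{lem:efr}, centered at the corresponding rows of $\Theta^0$. Since $\pi\sqrt{12}<11$, the prior is supported on $\mathcal N$. It suffices to bound the Bayes risk for each value of the shared random string, so we take the protocol to be deterministic. Write
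\[
\mathcal R=\frac n{\sigma^2p}\,\EE\|\widehat\Theta-\Theta^*\|_F^2,
\]
with the expectation taken also over the prior. We may assume that $\mathcal R<\infty$.

For $y\in[0,\infty)^E$, give edge $e$ the length $1/T+y_e$. Let $d_y$ be the resulting distance and $\ball_y(u,t)$ the closed ball of radius $t$ about $u$. Put
\[
Y(y)=\frac Tp\sum_{e\in E}B_ey_e,\qquad \rho=\frac{16}\gamma\log\frac{2N}\gamma .
\]

\medskip\noindent\emph{Step 1: information entering shrinking regions.} We claim that, for every $y$,
\begin{equation}\label{eq:step1}
\mathcal R\ge(1-\gamma)^2\sum_{u\in V}\frac1{|\cc(u)\cap\ball_y(u,\rho)|}-3Y(y).
\end{equation}
Fix any partition of $V$ into regions. For a region $W$, let $\phi(v)=d_y(v,V\setminus W)$ and
\[
W_t=\{v:\phi(v)>2t/T\},\qquad 0\le t\le T .
\]
Then $W=W_0\supset W_1\supset\dots\supset W_T$. Let $Z_W$ be the samples held in $W$. Let $\mathsf M_W$ list, for $t=1,\dots,T$, the strings sent in round $t$ from $V\setminus W_{t-1}$ to $W_t$. By induction on $t$, everything known to a device of $W_t$ after round $t$ is a function of $(Z_W,\mathsf M_W)$. In particular, this holds for $\widehat\theta_u$ when $u\in W_T$.

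The string sent from $v$ to $v'$ over $e$ in round $t$ is listed only if $[2(t-1)/T,2t/T]\subset[\phi(v),\phi(v')]$. The latter interval has length at most $1/T+y_e$. So the string is listed in at most $\lfloor(1+Ty_e)/2\rfloor\le Ty_e$ rounds, and only for the region that contains $v'$. Hence the lists $\mathsf M_W$ have fixed lengths, with a total of at most $2T\sum_eB_ey_e=2pY(y)$ bits.

Given $Z_W$, the parameters $\vartheta_1,\dots,\vartheta_K$ are independent. With $\iota_{W,k}=I(\vartheta_k;\mathsf M_W\mid Z_W)$, this gives
\[
\sum_W\sum_k\iota_{W,k}\le\sum_WI(\vartheta_1,\dots,\vartheta_K;\mathsf M_W\mid Z_W)\le2pY(y)\log2 .
\]
Apply Lemma~\ref{lem:efr} to each $u\in\cc_k\cap W_T$, with $m=|\cc_k\cap W|$. There are at most $m$ such devices. Summing over $W$ and $k$, and using $4\log2<3$, we obtain
\begin{equation}\label{eq:regions}
\mathcal R\ge(1-\gamma)\sum_W\sum_{u\in W_T}\frac1{|\cc(u)\cap W|}-3Y(y).
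\end{equation}

Now take as regions the trees of Lemma~\ref{lem:mpx}, with $\beta=\gamma/8$ and $\eta=\gamma/2$. The region $W$ containing $u$ always lies in $\ball_y(u,\rho)$. With probability at least $1-\gamma$ it contains $\ball_y(u,2)$, and then $u\in W_T$. Averaging \eqref{eq:regions} over the partition proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: separated sets are small.} Let $j_0=\lceil\log N/\log(1+\gamma)\rceil$ and $\rho'=2j_0\rho$. Call $S\subset V$ \emph{$y$-separated} if any two of its points in the same cluster have $d_y$-distance greater than $\rho'$.

Let $v\in S$. Since $(1+\gamma)^{j_0+1}>N$, there is $j=j(v)\in\{0,\dots,j_0\}$ with
\[
|\cc(v)\cap\ball_y(v,(j+1)\rho)|\le(1+\gamma)\,|\cc(v)\cap\ball_y(v,j\rho)| .
\]
For $u\in\cc(v)\cap\ball_y(v,j\rho)$ we have $\ball_y(u,\rho)\subset\ball_y(v,(j+1)\rho)$. These devices therefore contribute at least $1/(1+\gamma)$ in total to the sum in \eqref{eq:step1}. The sets $\cc(v)\cap\ball_y(v,j(v)\rho)$, $v\in S$, are disjoint. Hence $(1-\gamma)^3|S|\le\mathcal R+3Y(y)$. As $(1-\gamma)^3\ge3/4$, every $y$-separated set satisfies
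\begin{equation}\label{eq:step2}
|S|\le\mathcal R'+4Y(y),\qquad\text{where }\mathcal R'=(1-\gamma)^{-3}\mathcal R .
\end{equation}
Taking $y=0$ and a single point shows that $\mathcal R'\ge1$.

\medskip\noindent\emph{Step 3: a cheap plan for every price vector.} Fix $y\ne0$ and write $Y=Y(y)$. Put $a_j=2^{-j}N$ and $y^{(j)}=a_jy/(4Y)$, so that $4Y(y^{(j)})=a_j$. Let $j_1\ge0$ be the first index with $a_{j_1}\le\gamma\mathcal R'$. Then $j_1\le j_2=\lceil\log_2(N/\gamma)\rceil$.

Let $S_0=V$, and for $1\le j\le j_1$ let $S_j$ be a maximal $y^{(j)}$-separated subset of $S_{j-1}$. By \eqref{eq:step2}, $|S_j|\le\mathcal R'+a_j$, and this also holds for $j=0$. By maximality, each $v\in S_{j-1}\setminus S_j$ is joined to a point of $S_j\cap\cc(v)$ by a path of length at most $\rho'$ in the lengths $1/T+y_e^{(j)}$. Such a path has at most $\rho'T$ edges, and its price, the sum of $y_e$ over its edges, is at most $4\rho'Y/a_j$. Since $a_{j-1}>\gamma\mathcal R'$, the paths of step $j$ have total price at most
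\[
(\mathcal R'+a_{j-1})\frac{4\rho'Y}{a_j}\le8\Bigl(1+\frac1\gamma\Bigr)\rho'Y\le\frac{16\rho'Y}\gamma .
\]

Following these paths leads each device to a point of $S_{j_1}$ in its own cluster. Let the devices leading to the same point form a team. As its tree, take a breadth-first tree of the union of their paths, rooted at that point. Choose $C$ so that $\Lambda_1\ge16j_2\rho'/\gamma$. We have built a plan of depth $\Lambda_1T$, with at most $(1+\gamma)\mathcal R'$ teams, such that $\sum_ey_e\ld(e)\le\Lambda_1Y$. Equivalently,
\begin{equation}\label{eq:step3}
\sum_{e\in E}y_e\{p\,\ld(e)-\Lambda_1TB_e\}\le0 .
\end{equation}

\medskip\noindent\emph{Step 4: duality.} There are finitely many plans of depth $\Lambda_1T$ with at most $(1+\gamma)\mathcal R'$ teams. For every probability vector $y$, one of them satisfies \eqref{eq:step3}. By the minimax theorem for finite games, some distribution on these plans satisfies $p\,\EE\,\ld(e)\le\Lambda_1TB_e$ for all $e$. Thus $K_{\Lambda_1T}\le(1+\gamma)(1-\gamma)^{-3}\mathcal R$, and so $\mathcal R\ge(1-4\gamma)K_{\Lambda_1T}\ge(1-\eps)K_{\Lambda_1T}$.
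\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The rounds were counted in Section~\ref{sec:alg}. The claim on computation follows from Proposition~\ref{prop:hier} and the fact that there are $e^{O(L)}$ possible labels.

Let $\Psi=\nabla\widehat M(\Theta^*)$. As a vector in $\RR^{Np}$, it has mean zero and covariance at most $(\sigma^2/n)I$. Let $\mathcal E$ be the event that the pilot estimates are accurate to $r$, the event $\mathcal G$ of Proposition~\ref{prop:teams} holds, the Hessian bounds of Condition~\ref{con:curv} hold, and $\|\Psi\|_F^2\le Npr_0^2/\delta$. By Markov's inequality and a union bound, $\PP(\mathcal E^c)\le4\delta$.

On $\mathcal E$ we have $\Theta^*\in\mathcal S\cap\Xi^V$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Strong convexity and the optimality condition for \eqref{eq:est} give
\[
\|\overline\Theta-\Theta^*\|_F^2\le\langle\nabla\widehat M(\overline\Theta)-\Psi,\overline\Theta-\Theta^*\rangle\le-\langle\Psi,\overline\Theta-\Theta^*\rangle\le\|\Pi\Psi\|_F\,\|\overline\Theta-\Theta^*\|_F .
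\]
The teams are determined by the pilot estimates and the shared string, which are independent of $\Psi$. Given these, $\|\Pi\Psi\|_F^2$ has mean at most $\sigma^2D/n$. By Proposition~\ref{prop:teams},
\begin{equation}\label{eq:stat}
\EE\bigl(\|\overline\Theta-\Theta^*\|_F^2\,\ind_{\mathcal E}\bigr)\le(1+5\gamma)\,\sigma^2pK_T/n .
\end{equation}

On $\mathcal E$, an exact projected gradient step fixes $\overline\Theta$ and contracts distances by the factor $1-1/\kappa$. The numbers to be averaged have absolute value at most $r_0(1+2\sqrt p+\sqrt{Np/\delta})$. Thus $O(L)$ bits suffice to make the rounding error at most $\nu=r_0\sqrt{\gamma\delta}/(2\kappa)$ in each entry of each step. After $\lceil C\kappa L\rceil$ steps,
\[
\|\widehat\Theta-\overline\Theta\|_F\le\sqrt{Np}\,(r_0e^{-CL}+\kappa\nu)\le r_0\sqrt{\gamma\delta Np}.
\]
Hence, on $\mathcal E$,
\[
\|\widehat\Theta-\Theta^*\|_F^2\le(1+\gamma)\|\overline\Theta-\Theta^*\|_F^2+2\delta Npr_0^2 .
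\]
Off $\mathcal E$ the loss is at most $4Npr_0^2$, because the output is clipped. The theorem follows from \eqref{eq:stat} and $(1+\gamma)(1+5\gamma)\le1+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Take as pilot estimate the mean of $\lceil\eps n\rceil\le2\eps n$ held-out samples. By Gaussian concentration, the accuracy in Condition~\ref{con:sep} holds with
\[
r=\sigma\bigl\{\sqrt p+\sqrt{2\log(N/\delta)}\bigr\}/\sqrt{\eps n}.
\]
Within $\mathcal N$, distances between cluster parameters change by at most $22\sigma\sqrt{p/(\eps n)}$, so the separation holds throughout $\mathcal N$. The inclusion $\mathcal N\subset\Xi^V$ gives the bound on $\sigma^2$ in Condition~\ref{con:curv}.

Apply Theorem~\ref{thm:upper} to the remaining samples, with $\Lambda_1T$ in place of $T$. This takes $O(\eps^{-4}L^{11}T)$ rounds, and the risk is at most
\[
\Bigl(\frac{1+\eps}{1-2\eps}+\eps\Bigr)\frac{\sigma^2pK_{\Lambda_1T}}{nN}\le(1+5\eps)\frac{\sigma^2pK_{\Lambda_1T}}{nN}.
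\]
By Theorem~\ref{thm:lower}, this is at most $(1+5\eps)(1-\eps)^{-1}\mathfrak R(T)\le(1+7\eps)\mathfrak R(T)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:basic} and the Examples}\label{sec:examples}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
The bounds $K\le K_T\le N$ and the monotonicity follow from the definition. For (i), use the components as teams, with breadth-first trees inside them; every load is at most one. For (ii), the number of teams equals $\sum_u|\text{team of }u|^{-1}$, and the members of a team are within distance $2T$ of each other. For (iii), a tree with $x$ edges in $E'$ meets at most $x+1$ components of $(V,E\setminus E')$. So $k(E')$ is at most the number of teams plus $\sum_{e\in E'}\ld(e)$, and we take expectations.
\end{proof}

In Example~\ref{ex:hub}, join each path to the extra device by a star. These stars share no edge, so $K_1=K$. The lower bound is part (ii).

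In Example~\ref{ex:exp} we route through random midpoints \citep{valiant1981}. Let $d$ be the degree. Choose $t$ of order $\log N$ so that the lazy random walk goes from any device to any other in $t$ steps with probability at least $1/(2N)$. Arrange each cluster as an abstract binary tree of depth at most $\log_2N$. For each edge of this tree, draw a uniform device $z$, and from both endpoints run $t$-step walks conditioned to end at $z$. The law of each walk is at most twice that of an unconditioned walk, and at most three walks start at each device. By stationarity, each edge of $G$ is used at most $6t/d$ times in expectation. The union of the walks of a cluster has a spanning tree of depth at most $2t\log_2N$.

In Example~\ref{ex:grid}, let $E'$ consist of the edges between different $k\times k$ tiles. Then $|E'|\le2N/k$ and $k(E')=N$, so part (iii) gives the first claim. Now let $T\ge kp/B\ge k$. Part (ii) gives $K_T\ge N/(4T/k+1)^2\ge KN/(25T^2)$, and also $K_T\ge K$. For the upper bound, cut the grid into blocks of side $\lfloor T/2\rfloor$, allowing smaller blocks at the boundary. Let the teams be the intersections of blocks with clusters. Connect each team, inside its block, along its rows and one of its columns. Each row or column meets $k$ clusters, so every load is at most $k\le TB/p$. The number of teams is $O(K\max\{1,N/T^2\})$.

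\section{Proofs for Section \ref{sec:alg}}\label{sec:proof4}

\subsection{Proof of Proposition \ref{prop:hier}}

Let $\overline B=\max_eB_e\le Np$, and let $J$ be the least positive integer with $2^J\ge160JT|E|\overline B$. Put
\[
\tau=\frac1{80JT},\qquad s_j=\frac{2^j}{|E|\overline B},\qquad \rho=\log\frac N\tau .
\]
Then $J=O(L)$, $\rho=O(L)$ and $\tau s_J\ge2$. For a hierarchy, define the relative loads
\[
\lambda_e=\frac1{B_e}\sum_fB_fA(e,f).
\]
They lie in $[0,\overline\lambda]$, where $\overline\lambda=2J|E|\overline B$.

\medskip\noindent\emph{Step 1: a random hierarchy for given weights.} Let $w$ be a probability vector on $E$, and put $y_e=(w_e+1/|E|)/B_e$. Then $s_0\le y_e\le2$ and $\sum_eB_ey_e=2$.

We build the forests from the top down, starting from the single cell $V$. For $j=J,\dots,1$, apply Lemma~\ref{lem:mpx} to the subgraph induced by each current cell, with edge lengths $\tau+y_e/s_j$, $\beta=1$ and $\eta=\tau$. The result is $F_j$. Let $F_0$ have no edges. A path to a root in $F_j$ has at most $H=\lceil\rho/\tau\rceil=O(L^2T)$ edges, and the sum of $y_e$ along it is at most $\rho s_j$.

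The \emph{level} of an edge $f$ is the largest $i$ such that its endpoints lie in different cells of $F_i$. By Lemma~\ref{lem:mpx}(ii),
\[
\PP(f\text{ has level }i)\le3\tau+2y_f/s_i .
\]
This also holds for $i=0$, because $y_f\ge s_0$. Declare an edge of level $i$ exempt if $y_f\le\tau s_i$. All edges of level $J$ are then exempt, as Definition~\ref{def:hier} requires, and no edge of level $0$ is. It follows that
\begin{equation}\label{eq:exempt}
\PP(f\in X)\le5J\tau=\frac1{16T},\qquad \PP(f\notin X,\ f\text{ has level }i)\le\frac{5y_f}{s_i}.
\end{equation}

A non-exempt edge $f$ of level $i\le J-1$ lies on the boundary of two cells in each of $F_0,\dots,F_i$ and of no others. Hence
\[
\sum_ey_eA(e,f)\le2\rho(s_1+\dots+s_{i+1})\le8\rho s_i .
\]
By \eqref{eq:exempt}, $\EE\sum_ey_eA(e,f)\le40\rho Jy_f$. Since $w_e/B_e\le y_e$,
\begin{equation}\label{eq:weighted}
\EE\sum_ew_e\lambda_e\le\sum_fB_f\,\EE\sum_ey_eA(e,f)\le80\rho J .
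\end{equation}

\medskip\noindent\emph{Step 2: reweighting.} Let $R=\lceil(\overline\lambda^2+128T^2)\log(4|E|)\rceil$. The exponential weights algorithm \citep[Theorem 2.2]{cbl2006} chooses probability vectors $w^{(1)},\dots,w^{(R)}$, each as a function of the preceding vectors $\lambda^{(l)}\in[0,\overline\lambda]^E$, so that for every sequence
\[
\max_e\frac1R\sum_{l=1}^R\lambda_e^{(l)}\le\frac1R\sum_{l=1}^R\sum_ew_e^{(l)}\lambda_e^{(l)}+\overline\lambda\sqrt{\frac{\log|E|}{2R}} .
\]
Draw the $l$th hierarchy as in Step 1 with $w=w^{(l)}$, and let $\lambda^{(l)}$ be its relative loads. By \eqref{eq:weighted} and Markov's inequality, the right side is at most $320\rho J+1$ with probability at least $3/4$. This gives the second bound in \eqref{eq:hier}.

By \eqref{eq:exempt} and the Azuma--Hoeffding inequality, a given edge is exempt in more than $R/(8T)$ of the hierarchies with probability at most $\exp\{-R/(128T^2)\}\le1/(4|E|)$. So both bounds in \eqref{eq:hier} hold with probability at least $1/2$. They can be checked directly, and we repeat the construction until they hold. \qed

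\subsection{Proof of Proposition \ref{prop:teams}}

\noindent\emph{Step 1: labels.} Call a phase \emph{clean} if devices in different clusters receive different hash values in \eqref{eq:label}. For $C_1$ large enough, the pilot estimates of two such devices are at distance at least $b$. Their $l$th integers in \eqref{eq:label} can agree only if $|g_l^\top(\widetilde\theta_u-\widetilde\theta_v)|<b$, which has probability at most $0.7$. So a phase fails to be clean with probability at most $N^2(0.7^q+2^{1-q})$.

Let $\mathcal G$ be the event that all phases are clean. For $C_2$ large enough, $\PP(\mathcal G)\ge1-\delta$. Only tokens with equal labels merge, so on $\mathcal G$ every team stays within one set $\cc_k\times\{i\}$.

Call a cluster \emph{split} in a phase if its devices do not all receive the same hash value. The range of $g_l^\top\widetilde\theta_u$ over a cluster has expectation at most $2r\sqrt{2\log N}$. Given $g_l$, the $l$th integer fails to be constant on the cluster with probability at most this range divided by $b$. Hence
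\begin{equation}\label{eq:split}
\PP(\cc_k\text{ is split})\le2qr\sqrt{2\log N}/b=1/4 .
\end{equation}

\medskip\noindent\emph{Step 2: pieces of an optimal plan.} Consider one phase, and condition on a past in which all phases were clean. Let $D_{k,i}$ be the current number of teams in $\cc_k\times\{i\}$, and let $D_{\rm old}=\sum_{k,i}D_{k,i}$. For fixed $(k,i)$, the representatives of these teams are distinct devices.

For the analysis only, draw for each $(k,i)$ an independent plan from the optimal distribution in Definition~\ref{def:pool}. Keep its teams inside $\cc_k$, which we call \emph{plan teams}, and let $\ld_{k,i}$ be the load of their trees. Let $D_{k,i}^*\le D_{k,i}$ be the number of plan teams that contain a current representative for $(k,i)$. Then
\begin{equation}\label{eq:plans}
\sum_{k,i}\EE D_{k,i}^*\le pK_T,\qquad\sum_{k,i}\EE\,\ld_{k,i}(f)\le TB_f\quad(f\in E).
\end{equation}

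Suppose that $\cc_k$ is not split. All its tokens for coordinate $i$ then share one label and hence one hierarchy. For a plan team with $m\ge1$ representatives, take the smallest subtree of its tree that connects them. This subtree has at most $2T(m-1)$ edges. Delete its exempt edges, and call the remaining components \emph{pieces}. Each representative is assigned to the piece of its own plan team that contains it. If $\cc_k$ is split, let each representative be a piece by itself. In both cases, a piece is connected, has no exempt edge, and all representatives assigned to it have the same label.

By \eqref{eq:split} and \eqref{eq:hier}, given the plans, the expected number of pieces for $(k,i)$ is at most
\[
D_{k,i}^*+\frac14(D_{k,i}-D_{k,i}^*)+\frac{2T}{8T}(D_{k,i}-D_{k,i}^*)=\frac{D_{k,i}+D_{k,i}^*}2 .
\]
By \eqref{eq:plans}, the total number $P$ of pieces satisfies
\begin{equation}\label{eq:pieces}
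\EE P\le(D_{\rm old}+pK_T)/2 .
\end{equation}

\medskip\noindent\emph{Step 3: traffic that the plan accounts for.} Condition also on the hash values of this phase, and suppose that it is clean. We say that a token \emph{contains} the representatives whose tokens have been merged into it. In Algorithm~\ref{alg:teams} a child acts one slot before its parent. By induction on $j$, the following holds for $1\le j\le J+1$, where stage $J+1$ denotes the end of the last stage:
\begin{itemize}
\item[($*$)] At the start of stage $j$, for each label $a$ and each cell $W$ of $F_{j-1}^a$, all representatives of label $a$ in $W$ whose tokens are still live are contained in a single token, located at the root of $W$.
\end{itemize}

Call a token of label $a$ that is offered in stage $j$ \emph{justified} if it contains a representative lying in a cell $W$ of $F_{j-1}^a$ such that $\partial W$ contains an edge of a piece of label $a$. Tokens of split clusters are never justified, since their pieces have no edges.

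Fix an edge $e$, a direction, a stage $j$ and a slot. At most one token of each label is offered there. Let $a$ be the label of $(k,i)$, where $\cc_k$ is not split, and let $A_a$ be the function $A$ of its hierarchy. By ($*$), a justified token travels along $\link_j(W)$ for the cell $W$ that justifies it. So a justified token of label $a$ is offered at the chosen place and time only if
\[
\sum_f\ld_{k,i}(f)\,A_a(e,f)\ge1
\]
and $\xi_a$ takes the one value determined by the slot and by the depth of the sender in $F_j^a$. Let $I_a$ be the indicator that both requirements hold.

The variable $I_a$ depends only on the plan, hierarchy and delay attached to $a$. Since the phase is clean, these variables are independent over $a$. By \eqref{eq:plans} and \eqref{eq:hier},
\[
\sum_a\EE I_a\le\frac1T\sum_f\sum_{k,i}\EE\,\ld_{k,i}(f)\;\EE A(e,f)\le C_0L^2B_e .
\]
By Chernoff's bound, a sum of independent indicators exceeds $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. We take $x=6C_0L^2B_e=\gamma\Gamma B_e$. There are $e^{O(L)}$ choices of edge, direction, stage and slot. So for $C_0$ large enough, with probability at least $1-\gamma/(4N)$,
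\begin{equation}\label{eq:noover}
\text{at most $\gamma\Gamma B_e$ justified tokens are offered to any $e$ in any direction and slot.}
\end{equation}

\medskip\noindent\emph{Step 4: charging.} Let $D_{\rm new}$ be the number of tokens, stopped or live, at the end of the phase. Suppose that \eqref{eq:noover} holds. Tokens are stopped only in batches of more than $\Gamma B_e$. Hence at most $\gamma D_{\rm new}$ tokens were justified when they were stopped.

We map the other tokens injectively to pieces. Give such a token the index $j$ if it was stopped in stage $j$, and the index $J+1$ if it is still live. Choose a representative that it contains, and map the token to the piece $Q$ of that representative. Let $W$ be the cell of $F_{j-1}^a$ containing the representative. No edge of $Q$ lies in $\partial W$. For $j\le J$ this is because the token was not justified, and for $j=J+1$ it is because all edges of $\partial W$ are exempt. Since $Q$ is connected, it lies inside $W$.

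Suppose that a second token, with index $j'\ge j$, is mapped to $Q$. Its chosen representative has the same label, lies in $W$, and belonged to a live token at the start of stage $j$. By ($*$), the two representatives were then in the same token. Tokens never separate within a phase, so the two tokens coincide.

We conclude that $D_{\rm new}\le P+\gamma D_{\rm new}$ whenever the phase is clean and \eqref{eq:noover} holds.

\medskip\noindent\emph{Step 5: iteration.} Let $d_s$ be the expectation of the number of teams after $s$ phases multiplied by the indicator that these phases were clean. Then $d_0=Np$. Since $D_{\rm new}\le Np$ always, Steps 3 and 4 and \eqref{eq:pieces} give
\[
d_s\le\frac{d_{s-1}+pK_T}{2(1-\gamma)}+\frac{\gamma p}4 .
\]
The contraction factor is $1/\{2(1-\gamma)\}\le6/11$. Therefore
\[
d_s\le\frac{pK_T}{1-2\gamma}+\gamma p+\Bigl(\frac6{11}\Bigr)^sNp .
\]
For $s=\lceil2\log(N/\gamma)\rceil$ the last term is at most $\gamma p$. Since $K_T\ge1$ and $1/(1-2\gamma)\le1+3\gamma$, we obtain $\EE(D\ind_{\mathcal G})\le(1+5\gamma)pK_T$. \qed

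\end{document}
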